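# A SHARP ACCURACY THRESHOLD FOR POLYTOPE DEFORMATION IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exterior-point algorithm of Sherali, Choi and Sen repeatedly shears a polytope by a dual vector, which it obtains from a closest point computed to relative accuracy $\mu\in(0,1]$. We ask how large the accumulated deformation can become before the objective gap is reduced by a factor $\eta$. The worst case is taken over feasible programs of any dimension having a dual optimum of bounded norm, and over all admissible approximate closest points, without the optional hyperplane rotation. For $1/2\le\mu<1$, the deformation is of exact order $\sqrt{\log(1/\eta)}$ and the iteration count is of exact order $\log(1/\eta)$. For $\mu<1/2$, both grow polynomially in $1/\eta$. We bound them by $O(\eta^{-\gamma(\mu)})$ with an explicit exponent, and show that this order is attained whenever $1/10\le\mu<1/2$. For every $\mu<1/2$, polynomial growth also occurs with Gilbert's routine and its fully corrective version, given suitable starting weights and least-index tie-breaking. The lower bounds remain valid with rotation. Sliding without deformation has no such threshold.

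**Key words:** linear programming, exterior point method, closest point problem, bundle method, worst-case analysis.

## 1. Introduction

Suppose that we are given a feasible linear program in the form of Karmarkar (1984),

$$\textbf{LP:}\quad \text{Minimize }\{C\lambda:\ G\lambda=0,\ e\lambda=1,\ \lambda\ge0\}, \tag{1.1}$$

where $e$ is a row of ones, the costs are $c_j$, the columns of $G$ are $g_j$, and the optimal value is $z^*$. Every multiplier vector $x$ gives the lower bound $\varphi(x)=\min_j(c_j-x\cdot g_j)$ and the polytope

$$X(x)=\operatorname{conv}\{(c_j-x\cdot g_j-\varphi(x),\ g_j)\}. \tag{1.2}$$

This is the convex hull of the points $(c_j,g_j)$, sheared by $x$ and slid along the first axis by $\varphi(x)$. It contains the origin exactly when $\varphi(x)=z^*$.

Sherali, Choi and Sen (1997) solve LP by moving this polytope until it reaches the origin. With zero termination tolerances, and without its optional rotation of the separating hyperplane, their method reads as follows.

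**Deformation Algorithm**

**Initialization:** Choose $0<\mu\le1$. Let $x_1=0$ and $k=1$.

**Step 1 (Approximate closest point):** Stop if $0\in X(x_k)$. Otherwise, find $\bar\nu_k=(\alpha_k,\bar g_k)\in X(x_k)$ such that

$$\bar\nu_k\cdot\nu\ge\mu\|\bar\nu_k\|^2\quad\text{for all }\nu\in X(x_k). \tag{1.3}$$

**Step 2 (Deformation and sliding):** Let $x_{k+1}=x_k-\bar g_k/\alpha_k$, increase $k$ by one, and repeat Step 1.

A *run* is any sequence generated in this way. The value $\mu=1$ forces exact closest points.

Sherali *et al.* prove convergence of the objective bounds for every $\mu>0$. Their proof does not bound the shear $x_k$, and they report that small iteration counts require fairly accurate closest points. We therefore ask: *how far can the polytope be deformed, and how does the answer depend on $\mu$?*

Write $h_k=z^*-\varphi(x_k)$ for the gap, and fix $R>0$. Consider all runs on all feasible programs (1.1), of any dimension, for which $\varphi$ has a maximizer $x^*$ with $\|x^*\|\le R$. For $0<\eta<1$, take suprema over these runs to define

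$$D(\eta)=\sup\ \max\{\|x_k\|: h_k>\eta h_1\},\qquad N(\eta)=\sup\ \#\{k: h_k>\eta h_1\}.$$

Put

$$\beta=\frac{1-\mu}{\mu},\qquad \Gamma(u,v)=\frac{1-e^{-u-v}}{(1-e^{-u})(1-e^{-v})}=1+\frac1{e^u-1}+\frac1{e^v-1},$$

and, for $\mu<1/2$, define

$$\gamma(\mu)=\max\Big\{\frac{v-u}{2u}:\ u,v>0,\ \ e^{v-u}\,\Gamma(u,v)\le\beta\Big\}. \tag{1.4}$$

Our answer is given in Table 1. For orientation, $\gamma(0.4)\approx0.05$, $\gamma(0.25)\approx0.26$ and $\gamma(0.1)\approx1.23$.

**Table 1.** Worst-case behavior as $\eta\to0$, with constants depending only on $\mu$ and $R$

| Accuracy | Deformation $D(\eta)$ | Iterations $N(\eta)$ |
|---|---|---|
| $\mu=1$ | at most $2R$ | $O(\log(1/\eta))$ |
| $1/2\le\mu<1$ | $\Theta(\sqrt{\log(1/\eta)})$ | $\Theta(\log(1/\eta))$ |
| $1/10\le\mu<1/2$ | $\Theta(\eta^{-\gamma(\mu)})$ | $\Theta(\eta^{-\gamma(\mu)})$ |

For $\mu<1/10$ we do not determine the exact exponent. We place it between two bounds that are asymptotic to $(\ln2)/(4\mu)\approx0.173/\mu$ and $1/(2e\mu)\approx0.184/\mu$.

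Two lines of earlier work are close to this question. Sliding without deformation follows the same principle as the LP-Newton method of Fujishige *et al.* (2009). Li, Matsuno and Shi (2026) bound the outer iterations of a polar variant by a polynomial in the input length. These analyses use exact projections onto a polytope of fixed shape.

With deformation, (1.3) turns out to be the descent test of a proximal bundle method, with descent parameter $\mu$ and proximal weight $\alpha_k$. In the bundle complexity bounds of Díaz and Grimmer (2023), the descent parameter affects only constants. For a fixed weight $\alpha$, they use the estimate $R^2+2\beta h_1/\alpha$ for the squared distance to the optimal set, taken from Ruszczyński (2006). For variable weights, they use bounded level sets or growth conditions. Here the weights tend to zero, and $R$ does not control the level sets.

The usefulness of the constant $1/2$ in distance estimates is familiar from gradient methods (see Beck and Teboulle, 2009), and Theorem 1 adapts that argument. Our main contribution is the exact growth law below $1/2$.

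Section 2 treats $\mu\ge1/2$. Sections 3 and 4 prove the upper and lower bounds for $\mu<1/2$. Section 5 shows that standard closest point routines can produce the instability, and Section 6 discusses rotation and termination.

## 2. Dual description and the stable range

Associate with column $j$ the affine function $\ell_j(x)=z^*-c_j+g_j\cdot x$. The gap is then $h(x)=\max_j\ell_j(x)$, and $\min h=0$.

Conversely, take finitely many affine functions $\ell_j$ whose maximum has minimum value zero, and a starting point $x_1$. Setting $c_j=-\ell_j(x_1)$ and $g_j=\nabla\ell_j$ gives a feasible program (1.1), whose multiplier is $x-x_1$. We specify all our examples in this way, and refer to the $\ell_j$ themselves as columns.

A *cut* is a convex combination $f$ of columns. The points of $X(x)$ are the vectors $\nu(f)=(h(x)-f(x),\nabla f)$. If $\alpha=h(x)-f(x)>0$, we call $y=x-\nabla f/\alpha$ the *trial point* of $f$.

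**Lemma 1.** *Let $f$, $\alpha$ and $y$ be as above.*

(a) *The columns minimizing $\nu(f)\cdot\nu(\ell_j)$ are those that are largest at $y$.*

(b) *The point $\nu(f)$ passes the test (1.3) if and only if*

$$h(x)-h(y)\ \ge\ \mu\,[h(x)-f(y)]=\mu\alpha(1+\|y-x\|^2). \tag{2.1}$$

(c) *Suppose that $f$ lies in the convex hull of a set of cuts, none of which exceeds $f$ at $y$. Then $\nu(f)$ is the point closest to the origin in the convex hull of the corresponding points.*

*Proof.* All three statements follow from the identity $\nu(f)\cdot\nu(f')=\alpha[h(x)-f'(y)]$, which holds for every cut $f'$. ∎

An optimal solution of LP shows that $(h_k,0)\in X(x_k)$. Hence (1.3) gives $\alpha_k>0$ whenever $h_k>0$. Write

$$t_k=1/\alpha_k,\qquad d_k=x_{k+1}-x_k,\qquad \Delta_k=h_k-h_{k+1},\qquad p_k=\Delta_k/h_k\in(0,1].$$

Since cuts are minorants of $h$, and by (2.1), every run satisfies

$$d_k\cdot(y-x_k)\ge t_k[h_k-h(y)]-1\quad\text{for all }y, \tag{2.2}$$

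$$1+\|d_k\|^2\le t_k\Delta_k/\mu. \tag{2.3}$$

**Theorem 1 (Stable range).** *Let $\mu\ge1/2$ and $L=\ln(1/\eta)$.*

(a) *Whenever $h_k>0$,*

$$\|x_k-x^*\|^2\le R^2+2(1-\mu)\log_2(h_1/h_k).$$

*Moreover, $N(\eta)\le2(1+L)+R\sqrt{1+L}$.*

(b) *If $\mu<1$, there is a fixed program with three columns and a run on it for which $h_k=q^{k-1}h_1$, with $0<q<1$, and $\|x_k\|=\Omega(\sqrt k)$. Thus $N(\eta)=\Theta(L)$ and $D(\eta)=\Theta(\sqrt L)$.*

*Proof.* (a) By (2.2) and (2.3),

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le1-\frac{t_k\Delta_k}{\mu}\Big(\frac{2\mu}{p_k}-1\Big)\le2-\frac{2\mu}{p_k}. \tag{2.4}$$

The last step uses $t_k\Delta_k\ge\mu$ and $2\mu\ge p_k$. The right side is at most $2(1-\mu)$, and it is positive only if the gap is more than halved. This proves the distance bound.

Suppose that $h_N>\eta h_1$. Since $p_k\le\ln(h_k/h_{k+1})$ for $k<N$, we have $\sum_{k\le N}p_k\le1+L$. Summing (2.4) gives $\sum_{k\le N}1/p_k\le R^2+2N$. By the Cauchy–Schwarz inequality, $N^2\le(1+L)(R^2+2N)$, which gives the bound on $N$.

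(b) Take $h(a,b)=\max\{a,-a,-b\}$ and start at $(\min\{R,1\},1)$. The minimizer $(0,1)$ is within distance $R$. Choose $p\in(\mu,1)$ and $c\in(0,1/2]$ with $p(1-c)\ge\mu(1+c^2)$.

At a point with $0<a\le1\le b$, put $\alpha=a/(1-c+pa^2)$, and let $f$ be the linear function with gradient $\alpha(pa,-c/b)$. It is a cut because $\alpha(pa+c/b)\le1$. Its value at $(a,b)$ is $a-\alpha$, so its trial point is $((1-p)a,\ b+c/b)$. The test (2.1) becomes

$$p(1-c)+p^2a^2\ge\mu(1+c^2/b^2+p^2a^2),$$

which holds. Each such step multiplies the gap by $1-p$ and increases $b^2$ by at least $2c$. ∎

REMARK 1. Pure sliding has no threshold. In that method the polytope is $\operatorname{conv}\{(c_j-z,g_j)\}$ for a lower bound $z$. An accepted point $\bar\nu=(\alpha,\bar g)$ yields the multiplier $x=-\bar g/\alpha$, and raises $z$ by at least

$$\mu\|\bar\nu\|^2/\alpha=\mu\|\bar\nu\|\sqrt{1+\|x\|^2}.$$

This increase is at most $z^*-z$, and $z^*-z\le\alpha-x^*\cdot\bar g\le\|\bar\nu\|\sqrt{1+R^2}$. Hence, for every $\mu$, the multipliers have norm at most $\sqrt{1+R^2}/\mu$, and the iteration count is at most $1+\sqrt{1+R^2}\,L/\mu$.

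## 3. An upper bound below the threshold

We first record the properties of (1.4) that we need.

**Lemma 2.** *Let $\mu<1/2$.*

(a) *The maximum in (1.4) is attained and is positive.*

(b) *There are $\sigma>0$ and $0<\theta<1$ such that $(\sigma+\theta)/(1-\theta)=2\gamma(\mu)$ and*

$$\beta/\Gamma(u,v)\le e^{\sigma u+\theta v}\quad\text{for all }u,v>0. \tag{3.1}$$

(c) *If $\mu\ge1/10$, every maximizer satisfies*

$$e^{v/2}\ge1+e^{-u/2}. \tag{3.2}$$

*Proof.* (a) Since $\beta>1$, large pairs with $u=v$ are strictly feasible. Thus some feasible pair has a positive objective value $c$. Feasible pairs of value at least $c$ satisfy $2cu\le v-u\le\ln\beta$ and $\Gamma\le\beta$, so they form a compact subset of the open quadrant.

(b) Let $(\bar u,\bar v)$ be a maximizer. No point on the ray through it is strictly feasible, since otherwise we could increase $v$ there. Hence $v-u+\ln\Gamma$ attains its minimum along this ray, namely $\ln\beta$, at $(\bar u,\bar v)$.

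Put $(\sigma,\theta)=-\nabla\ln\Gamma(\bar u,\bar v)$. Both components are positive, and differentiation along the ray gives

$$\sigma\bar u+\theta\bar v=\bar v-\bar u=\ln[\beta/\Gamma(\bar u,\bar v)]. \tag{3.3}$$

The first equality yields $\theta<1$ and the formula for $2\gamma$. The function $\Gamma=1+\sum_{i\ge1}(e^{-iu}+e^{-iv})$ is log-convex, and by (3.3), its tangent inequality at $(\bar u,\bar v)$ is (3.1).

(c) Drop the bars. We have $\Gamma=\frac12[\coth(u/2)+\coth(v/2)]$. The inequalities $1/s\le\coth s\le1/s+s/3$ and $\sinh^{-2}s\ge s^{-2}-1/3$, together with (3.3), give

$$\Gamma\ge\frac1u+\frac1v,\qquad v-u\ge\frac{1-uv/12}{1+uv/12}\ge1-\frac{uv}6.$$

Suppose that (3.2) fails, so that $v<\ln4<1.39$. If $u\ge1/3$, then $v\ge1+u(1-v/6)>1.25$, whereas $v<2\ln(1+e^{-1/6})<1.23$. Therefore $u<1/3$. It follows that $v-u>0.92$ and $\Gamma>3.7$, so $\beta=e^{v-u}\Gamma>9$. This means that $\mu<1/10$. ∎

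The proof of Theorem 1 evaluates each cut only at $x^*$. To obtain the correct exponent, we also evaluate every earlier cut at the newest iterate.

**Theorem 2 (Upper bound).** *Let $0<\mu<1/2$ and $\gamma=\gamma(\mu)$. Every run satisfies*

$$\sum_{k:\ h_k>\eta h_1}\sqrt{1+\|d_k\|^2}=O(\eta^{-\gamma}),$$

*with a constant depending only on $\mu$ and $R$. In particular, $D(\eta)$ and $N(\eta)$ are $O(\eta^{-\gamma})$.*

*Proof.* Multiplying $C$ and $G$ by a common positive factor does not change the runs, so assume that $h_1=1$. Define

$$T_k=1+\sum_{i<k}t_i,\qquad P_k=t_k\Delta_k,\qquad Q_k=T_{k+1}h_k-T_kh_{k+1}=t_kh_k+T_k\Delta_k.$$

Note that $P_k\le p_kQ_k$. Let $n$ be any index with $h_n>0$.

*Step 1 (A summed inequality).* Since $x_1=0$, telescoping gives

$$\sum_{k\le n}\big[d_k\cdot(x_{n+1}-x_k)+d_k\cdot(x^*-x_k)-\|d_k\|^2\big]=x_{n+1}\cdot x^*.$$

By (2.2) and (2.3), a term with $k<n$ is at least

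$$t_kh_k+t_k(h_{k+1}-h_{n+1})-\beta P_k-1.$$

In the term with $k=n$, the first and third summands cancel, leaving at least $t_nh_n-1$. Also,

$$\sum_{k\le n}T_k\Delta_k\le1+\sum_{k<n}t_k(h_{k+1}-h_{n+1}).$$

Combining these relations, we obtain

$$\sum_{k\le n}Q_k\le\beta\sum_{k<n}P_k+1+\sum_{k\le n}(1+d_k\cdot x^*). \tag{3.4}$$

Take $\sigma,\theta$ from Lemma 2, and put $a_k=h_k^{-\sigma/2}\ge1$ and $\epsilon_k=1/(4a_k)$. By (2.3),

$$1+d_k\cdot x^*\le\sqrt{(1+R^2)p_kQ_k/\mu}\le\epsilon_kQ_k+(1+R^2)p_ka_k/\mu.$$

Furthermore,

$$\sum_{k\le n}p_ka_k\le a_n+\int_{h_n}^1s^{-1-\sigma/2}\,ds\le(1+2/\sigma)a_n.$$

Thus, for some $c_0=c_0(\mu,R)$,

$$\sum_{k\le n}(1-\epsilon_k)Q_k\le\beta\sum_{k<n}P_k+c_0a_n. \tag{3.5}$$

*Step 2 (Growth of the sums).* Put $w_k=T_k^\theta h_k^{-\sigma}$. For $k<n$ we have

$$Q_k/P_k=\Gamma\big(\ln(h_k/h_{k+1}),\ \ln(T_{k+1}/T_k)\big),$$

so (3.1) gives $\beta P_k\le Q_kw_{k+1}/w_k$.

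Call $k$ *long* if $p_k>1/(2\beta)$, and *short* otherwise. A short index has $\beta P_k\le Q_k/2$. Let $m_k=w_{k+1}/[(1-\epsilon_k)w_k]$ for long $k$, let $m_k=1$ for short $k$, and set

$$W_n=c_0a_n+\sum_{k<n}(m_k-1)(1-\epsilon_k)Q_k.$$

Then (3.5) implies

$$(1-\epsilon_n)Q_n+\tfrac14\sum_{k<n,\ k\text{ short}}Q_k\le W_n. \tag{3.6}$$

Applying (3.6) at an index $k<n$ gives

$$W_{k+1}\le m_kW_k+c_0(a_{k+1}-a_k).$$

Divide by $w_{k+1}\ge\max\{w_k,a_{k+1}^2\}$ and iterate. Since $W_1/w_1=c_0$ and $\sum_k(a_{k+1}-a_k)/a_{k+1}^2\le1$, we get

$$W_n/w_n\le2c_0\prod_{k<n,\ k\text{ long}}(1-\epsilon_k)^{-1}=O(1).$$

The product is bounded because $h_k$, and hence $\epsilon_k$, decreases geometrically along the long indices. For the same reason, $w_k$ increases geometrically along them. By (3.6),

$$S_n:=1+\sum_{k\le n}Q_k\le1+4W_n+\tfrac43\sum_{k<n,\ k\text{ long}}W_k=O(w_n).$$

On the other hand, $T_nh_n\le S_n$, so $w_n\le S_n^\theta h_n^{-\theta-\sigma}$. Lemma 2(b) now yields

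$$S_n=O(h_n^{-2\gamma}). \tag{3.7}$$

*Step 3 (Summation by scales).* Consider the indices with $2^{-i-1}<h_k\le2^{-i}$. Over these indices, $\sum p_k\le2$, and $\sum Q_k=O(4^{\gamma i})$ by (3.7). By (2.3) and the Cauchy–Schwarz inequality,

$$\sum\sqrt{1+\|d_k\|^2}\le\sum\sqrt{p_kQ_k/\mu}=O(2^{\gamma i}).$$

Summing over $0\le i\le\log_2(1/\eta)$ proves the theorem. ∎

## 4. A matching construction

We prescribe the inner products of the iterates first and construct the program afterwards. This is the approach of performance estimation (Drori and Teboulle, 2014; Taylor, Hendrickx and Glineur, 2017).

**Theorem 3 (Lower bound).** *Let $\mu<1/2$ and $R>0$. Let $v>u>0$ be feasible in (1.4) and satisfy (3.2). Then $D(\eta)$ and $N(\eta)$ are $\Omega(\eta^{-(v-u)/(2u)})$, even for programs with $O(\log(1/\eta))$ rows and columns. Consequently, for $1/10\le\mu<1/2$, both are $\Theta(\eta^{-\gamma(\mu)})$.*

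*Proof.* Put $q=e^{-u}$, $p=1-q$, $\zeta=e^{-v}$ and $\omega=\sqrt{q\zeta}$. Feasibility says that

$$(q/\zeta)(1-q\zeta)\le\beta p(1-\zeta). \tag{4.1}$$

It also gives $\beta>\Gamma>1/p$, so $p>\mu$. Condition (3.2) says that $\zeta\le(1-\omega)^2$.

The $n\times n$ matrix $[\omega^{|k-l|}]$ has row sums smaller than $(1+\omega)/(1-\omega)$. Therefore

$$(1-\omega^2)I-\zeta[\omega^{|k-l|}]$$

is positive definite. Let $b_k=b(q/\zeta)^k$ with $b>0$, and multiply the $k$th row and column by $\sqrt{b_k}$. The result is the Gram matrix of a basis $x_1,\dots,x_n$ of $\mathbb R^n$ with

$$\|x_k\|^2=b_k(1-\zeta-q\zeta),\qquad x_k\cdot x_l=-\zeta b_kq^{l-k}\quad(k<l).$$

Choose $b$ so that $\|x_1\|=R$. Substitution shows that

$$(x_k-x_{k+1})\cdot x_l=b_k(1-\zeta)q^{l-k}\quad\text{if }l=k\text{ or }l\ge k+2, \tag{4.2}$$

and that this inner product is negative for all other $l$. Using (4.1), we also find

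$$\|x_{k+1}-x_k\|^2=b_k\big[p(1-\zeta)+(q/\zeta)(1-q\zeta)\big]\le p\,b_k(1-\zeta)/\mu. \tag{4.3}$$

Put $h_k=q^{k-1}$, $\alpha_k=h_k/[1+b_k(1-\zeta)]$ and $\alpha=h_n/\|x_n\|$. Take as columns the zero function, the linear function with value $h_k$ at each $x_k$, and

$$f_k(x)=\alpha_k(x_k-x_{k+1})\cdot x\quad(k<n),\qquad f_n(x)=\alpha\Big(\frac{x_n\cdot x}{\|x_n\|}-1\Big).$$

Their maximum $h$ attains its minimum value zero at the origin, at distance $R$ from the starting point $x_1$. The inner products above show that $h(x_k)=h_k$, and that $h(sx_n)=sh_n$ for $s\ge0$.

For $k<n$ we have $f_k(x_k)=h_k-\alpha_k$, so the trial point of $f_k$ at $x_k$ is $x_{k+1}$. The test (2.1) reads

$$p[1+b_k(1-\zeta)]\ge\mu(1+\|x_{k+1}-x_k\|^2).$$

It holds strictly, by (4.3) and $p>\mu$. Thus some run reaches $x_n$, where

$$\|x_n\|=R\,h_n^{-(v-u)/(2u)}.$$

From there on, use the cut $f_n$. Each step moves a unit distance toward the origin and lowers $h$ by $\alpha$. It passes (2.1) because $\alpha>2\mu\alpha$. The gap remains at least $h_n/2$ for $\lfloor\|x_n\|/2\rfloor$ such steps.

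Choose the largest $n$ with $h_n>2\eta$, so that $h_n\le2\eta/q$. This proves the bound on $N$. The bound on $D$ follows from $\|x_n-x_1\|\ge\|x_n\|-R$. The last assertion follows from Lemma 2(c) and Theorem 2. ∎

REMARK 2. For $\mu<1/10$, take $1/u=\beta/4-4/3$ and $v=u+\ln4$. Then (3.2) holds and $\Gamma\le4/3+1/u=\beta/4$. Theorem 3 gives the exponent $(\beta/4-4/3)\ln2$. In the other direction, $\Gamma\ge1/u$ gives

$$\gamma(\mu)\le\tfrac\beta2\max_{s>0}se^{-s}=\beta/(2e).$$

These are the bounds announced in Section 1.

REMARK 3. The program has to change with $\eta$. On a fixed program, Hoffman's (1952) error bound keeps the distance from $x_k$ to the optimal set below some constant $H$. Then (2.2) and (2.3) give $\Delta_k\ge\mu\|\bar\nu_k\|\ge\mu h_k/\sqrt{1+H^2}$. So the gap converges linearly, at a rate that depends on the program.

## 5. Instability with standard closest point routines

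Theorem 3 chooses the accepted points adversarially. We now let a standard routine choose them, using the warm start prescribed by Sherali *et al.*

**Closest Point Routine**

**Initialization:** Begin with the convex weights, and hence the cut, accepted at the preceding iteration. At the first iteration, use given starting weights.

**Step 1:** Return the current point if it satisfies (1.3). Otherwise, select the column whose point has the smallest inner product with it, breaking ties by least index.

**Step 2:** Move to the point closest to the origin on the segment joining the current and selected points (Gilbert, 1966). In the *fully corrective* version, use instead the convex hull of the selected point and all points of positive weight (compare Wolfe, 1976). Repeat Step 1.

**Theorem 4 (Standard routines).** *Let $\mu<1/2$ and $2\mu<p<1$, and put*

$$q=1-p,\qquad R=q^{-1/2},\qquad\gamma_0=\frac{\ln(1-2p+p^2/\mu)}{2\ln(1/q)}>0.$$

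*For every sufficiently small $\eta$, there are a program with a dual optimum of norm at most $R$ and starting weights with the following property. With either version of the routine, the algorithm takes $\Omega(\eta^{-\gamma_0})$ iterations, and reaches a multiplier of norm $\Omega(\eta^{-\gamma_0})$, while the gap exceeds $\eta h_1$. The constants depend only on $\mu$ and $p$.*

*Proof.* The run has a growth phase followed by a slow phase. Put $M=(p/\mu-1)/q$, so that $Mq>1$ and $p=\mu(1+Mq)$. Fix $q'\in(q,1)$ and $\kappa\in(0,1)$ such that

$$q'[1-\kappa(1+M)]>q. \tag{5.1}$$

Let $n$ be large. All constants below are independent of $n$.

*Step 1 (Columns for the growth phase).* Let $q_k=q$ for $k<n$, let $q_n=q'$, and put $p_k=1-q_k$. Take orthonormal vectors $e_0,\dots,e_n$. Starting from $x_1=Re_0$ and $h_1=1$, define for $k\le n$

$$r_k=\|x_k\|^2,\qquad h_{k+1}=q_kh_k,\qquad\alpha_k=\frac{h_k}{1+p_kr_k},$$

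$$x_{k+1}=q_kx_k+\sqrt{q_k[p_kr_k+M(1+p_kr_k)]}\;e_k.$$

The points $x_1,\dots,x_n$ will be iterates. The point $x_{n+1}$ will be a rejected trial point, and $h_{n+1}$ is only an auxiliary number. For $k<n$,

$$r_{k+1}=(1-2p+p^2/\mu)r_k+qM.$$

Hence $r_k$ increases and $\sqrt{r_n}\ge h_n^{-\gamma_0}$. Also $r_n=O(r_{n-1})$ and $\|x_{n+1}\|^2=O(r_n)$.

The linear function $f_k(x)=\alpha_k(x_k-x_{k+1})\cdot x$ satisfies $f_k(x_k)=h_k-\alpha_k$, and $f_k(x_l)=-Mh_l$ for $l>k$. Put $\chi_k=\alpha_k/[(1+M)h_k]\in(0,1/2)$, and define the columns

$$\ell_0=\frac{f_1}{1-\alpha_1},\qquad\ell_1=f_1,\qquad\ell_k=\frac{f_k-\chi_kf_{k-1}}{1-\chi_k}\quad(2\le k\le n).$$

Then

$$\ell_0(x_1)=h_1,\qquad\ell_k(x_k)=h_k\ \ (k\ge2),\qquad\ell_k(x_l)=-Mh_l\ \ (l>k\ge1). \tag{5.2}$$

To control these columns at earlier points, let $U_k(x)=h_k\,x_k\cdot x/r_k$ and $E_k=\operatorname{span}\{x_1,\dots,x_k\}$. For $j\ge k$, the restrictions of $U_j$ and $f_j$ to $E_k$ are multiples of $x_k\cdot x/h_k$. Their coefficients are $h_j^2/r_j$ and $h_j^2/(r_j+1/p_j)$, and both decrease strictly with $j$. For $j>k$, the coefficient of $\ell_j$ is therefore smaller than that of $f_j$. It follows that

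$$\text{on }E_k,\text{ each of }\ell_j,U_j\text{ with }k<j\le n\text{ equals }cU_k\text{ for some }c<1, \tag{5.3}$$

$$\ell_k(x_{k-1})<U_k(x_{k-1})<h_k\quad(2\le k\le n). \tag{5.4}$$

*Step 2 (Columns for the slow phase).* Put

$$V=(1-\kappa)U_n+\kappa\ell_n,\qquad a=\nabla V,\qquad\xi=\nabla\ell_n-\nabla U_n.$$

By (5.2), $\xi\cdot x_n=0$ and $\xi\cdot x_{n+1}=-(1+M)h_{n+1}$. Thus $\|\xi\|=\Omega(h_n/\sqrt{r_n})$.

The vector $a=\nabla U_n+\kappa\xi$ is a linear combination of $x_{n-1},x_n,x_{n+1}$ with coefficients $O(h_n/r_n)$. Consequently,

$$\|a\|=\Theta(h_n/\sqrt{r_n}),\qquad|\ell_j(a)|=O(h_n^2/r_n)\quad\text{uniformly in }j<n. \tag{5.5}$$

Moreover, for a constant $c_1\in(0,1]$,

$$a\cdot(\nabla\ell_n-a)=\kappa(1-\kappa)\|\xi\|^2\ge c_1\|a\|^2. \tag{5.6}$$

Define

$$B=\frac1{\mu c_1},\qquad s=\sqrt{B-1},\qquad\alpha=\frac{\|a\|}{B\sqrt\mu},\qquad\delta=\frac{\|a\|^2}{\alpha}=\mu B^2\alpha=\frac{\alpha B}{c_1}.$$

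Let $K=\lfloor c_2\sqrt{r_n}\rfloor$ for a small constant $c_2>0$. At every point $x_n-\tau a/\alpha$ with $1\le\tau\le K$, we have

$$\max\{h_n/2,\ell_0,\dots,\ell_n\}\le V-\alpha B. \tag{5.7}$$

Indeed, $V=h_n-\tau\delta$ there, so (5.5) gives $V-\alpha B\ge h_n/2$ if $c_2$ is small. For $j<n$, (5.2) and (5.5) give $\ell_j\le-Mh_n+O(\tau h_n/\sqrt{r_n})\le0$. Finally, (5.6) gives $V-\ell_n\ge c_1\delta=\alpha B$.

Adjoin orthonormal directions $e'_1,\dots,e'_K$, on which the preceding functions do not depend. For $1\le i\le K$, put

$$F_i(x)=V(x)-\alpha-\alpha s\,e'_i\cdot x,\qquad x'_i=x_n-ia/\alpha+s(e'_1+\dots+e'_i),$$

$$\ell'_1=F_1,\qquad\ell'_i=\frac{BF_i-F_{i-1}}{B-1}\quad(i\ge2).$$

The program has the columns $0,\ell_0,\dots,\ell_n,\ell'_1,\dots,\ell'_K$, in this order. Their maximum $h$ has minimum value zero at the origin.

Every $\ell'_i$ equals $V-\alpha$ on the span of $e_0,\dots,e_n$. Hence (5.2) and (5.3) give $h(x_k)=h_k$ for $k\le n$. At $x'_i$ we have

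$$\ell'_j=V-\alpha B\ \ (j\le i),\qquad\ell'_{i+1}=V,\qquad\ell'_j=V-\alpha\ \ (j>i+1). \tag{5.8}$$

By (5.7), it follows that $h(x'_i)=h_n-i\delta\ge h_n/2$ for $i<K$.

*Step 3 (The growth phase).* Start at $x_1$ with all weight on $\ell_1=f_1$. Its trial point is $x_2$, and (2.1) holds with equality.

At $x_k$, where $2\le k\le n$, the routine starts from $f_{k-1}$. Its trial point is

$$y=x_k+\tau(x_k-x_{k-1}),\qquad 0<\tau=\frac{\alpha_{k-1}}{(1+M)h_k}<\frac qp.$$

The last inequality uses $Mq>1$ and $r_{k-1}\ge1/q$. By (5.4), $\ell_k(y)>U_k(y)>h_k$, so the test fails.

We claim that $\ell_k$ is selected. For $1\le j\le k-2$ we have $\ell_j(y)=-Mh_k(1-\tau p/q)<0$. The column $\ell_{k-1}$ is positive at $x_{k-1}$ and negative at $x_k$, so it is negative at $y$. The column $\ell_0$ is a positive multiple of $\ell_1$. Finally, $V$ and the later columns are smaller than $\ell_k$ at $y$, by (5.3) if $k<n$, and by the definition of $V$ if $k=n$. Lemma 1(a) proves the claim.

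The cut $f_k=\chi_kf_{k-1}+(1-\chi_k)\ell_k$ has trial point $x_{k+1}$, where $\ell_1,\dots,\ell_k$ all agree. By Lemma 1(c), both versions of the routine move to $f_k$. If $k<n$, the test holds with equality, and the next iterate is $x_{k+1}$.

*Step 4 (The transition).* Let $k=n$. At $x_{n+1}$, all the $\ell_j$ are negative, and all the $\ell'_i$ equal

$$q'[1-\kappa(1+M)]h_n-\alpha.$$

By (5.1), this exceeds $qh_n$ for large $n$. The decrease in $h$ is thus less than $ph_n<\mu(1+Mq')h_n$. The test fails, and $\ell'_1$ is selected.

The trial point of $\ell'_1$ at $x_n$ is $x'_1$. By (5.7), (5.8) and Lemma 1(c), both versions move to $\ell'_1$ itself. All other weights become zero, because $\ell_1,\dots,\ell_n$ do not depend on the direction $e'_1$. The test now reads

$$\delta\ge\mu(\delta+\alpha B), \tag{5.9}$$

and it holds because $\alpha B\le\delta$ and $\mu<1/2$.

*Step 5 (The slow phase).* At $x'_i$, where $i\le K-2$, the routine starts from $F_i$. The first coordinate of $\nu(F_i)$ is $\alpha B$, and the trial point is

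$$x'_i-a/(\alpha B)+se'_i/B.$$

There $\ell'_{i+1}=V+\alpha/B$, while all other columns are at most $V-\alpha$. The decrease in $h$ is $(\delta-\alpha)/B<\mu\alpha B$. So the test fails, and $\ell'_{i+1}$ is selected.

The cut $F_{i+1}=F_i/B+(1-1/B)\ell'_{i+1}$ has trial point $x'_{i+1}$, where $\ell'_1,\dots,\ell'_{i+1}$ agree. Both versions move to this cut, and it is accepted by (5.9).

The run therefore visits $x_n,x'_1,\dots,x'_{K-1}$, all with gap at least $h_n/2$. Choosing the largest $n$ with $h_n>2\eta$ proves the theorem. ∎

## 6. Rotation, termination and concluding remarks

The full algorithm of Sherali *et al.* also rotates the separating hyperplane. In dual terms, it changes one coordinate of the new multiplier at a time, and only when this improves the bound. Our upper bounds do not cover that step, but our lower bounds do.

**COROLLARY 1.** *The lower bounds on the iteration count and the deformation in Theorems 1(b), 3 and 4 remain valid when the rotation is included.*

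*Proof.* Add one dimension, and embed the example isometrically in the hyperplane orthogonal to the all-ones vector $\mathbf 1$. After the original columns, append the columns $\ell_j(x)\pm H\,\mathbf 1\cdot x$, where $H\ge\max_j\|g_j\|$.

On the hyperplane, the new columns agree with the old ones. Thus the tests and the least-index selections are unchanged. At any point of the hyperplane, no change of a single coordinate decreases $h$, so the rotation does nothing. ∎

The deformation also affects the stopping rule, which declares near-optimality when $\bar\nu_k$ is small.

**COROLLARY 2.** *Normalize $h_1=1$, assume $\|x^*\|\le R$, and stop a run without rotation when first $\|\bar\nu_k\|\le\tau$. As $\tau\to0$, the remaining gap is $O(\tau\sqrt{\log(1/\tau)})$ if $\mu\ge1/2$. If $1/10\le\mu<1/2$, its worst-case value is $\Theta(\tau^{1/(1+\gamma(\mu))})$.*

*Proof.* Inequality (2.2) at $x^*$ gives $h_k\le\|\bar\nu_k\|\sqrt{1+\|x_k-x^*\|^2}$. The upper bounds now follow from Theorems 1 and 2.

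In Theorem 3, take $(u,v)$ to be a maximizer of (1.4). The point accepted at $x_n$ has norm $\sqrt2\,h_n^{1+\gamma}/R$. Choose the least $n$ for which this is at most $\tau$. The run stops no later than iteration $n$, with gap at least $h_n=\Omega(\tau^{1/(1+\gamma)})$. ∎

In summary, $1/2$ is the least accuracy at which deformation retains the logarithmic worst-case iteration count of pure sliding. The values $0.75$ and $0.80$ tested by Sherali *et al.* lie in this stable range. Our examples are general programs of the form (1.1); we have not imposed the additional structure created when a standard-form program is converted to it. The exact exponent remains open for $\mu<1/10$, and for the two particular routines of Section 5.

## REFERENCES

Beck, A., and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, **2**, 183–202.

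Díaz, M., and B. Grimmer (2023). Optimal convergence rates for the proximal bundle method. *SIAM Journal on Optimization*, **33**, 424–454.

Drori, Y., and M. Teboulle (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, **145**, 451–482.

Fujishige, S., T. Hayashi, K. Yamashita and U. Zimmermann (2009). Zonotopes and the LP-Newton method. *Optimization and Engineering*, **10**, 193–205.

Gilbert, E.G. (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, **4**, 61–80.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica*, **4**, 373–395.

Li, Y., Y. Matsuno and J. Shi (2026). Row-polar LP-Newton for linear programming with corral repair. arXiv:2609.13755.

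Ruszczyński, A. (2006). *Nonlinear Optimization*. Princeton University Press, Princeton, NJ.

Sherali, H.D., G. Choi and S. Sen (1997). An exterior-point polytope sliding and deformation algorithm for linear programming problems. *Informatica*, **8**(4), 559–582.

Taylor, A.B., J.M. Hendrickx and F. Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, **27**, 1283–1313.

Wolfe, P. (1976). Finding the nearest point in a polytope. *Mathematical Programming*, **11**, 128–149.
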